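# Learning Ratio Models in Polynomial Time under Heteroscedastic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaled heteroscedastic Dantzig selector models the regression function as a ratio of two linear combinations of known functions. It owes its convexity to the requirement that the noise level be the reciprocal of the denominator. We determine what can be computed once this requirement is dropped. Suppose that the ratio has $d$ coefficients, that its denominator varies by a factor $\kappa$, and that the $T$ noise variances lie in $[1-\tau,1]$. The minimax risk is $d/T$ up to logarithms. We show that the best risk attainable in polynomial time is
$$\min\big\{\kappa d/T,\ \sqrt{d/T}+\tau\big\}$$
up to a factor $T^{o(1)}$, when $d$ is a power of $T$ and both $\kappa$ and the signal are polynomially bounded. The upper bound holds for every design and takes $O(Td^2)$ operations. The lower bound holds for Gaussian noise and all polynomial-time estimators, assuming the worst-case quantum hardness of standard lattice problems. In particular, *lowering* some variances by less than one percent can turn a tractable regression problem into one for which no efficient estimator has a polynomial rate.

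## 1. Introduction

A basic goal in heteroscedastic regression is to estimate the mean, by a tractable method, as accurately as an oracle that knows the noise level. We observe
$$y_t=b_t^*+s_t\xi_t,\qquad t=1,\dots,T,\tag{1}$$
where the $\xi_t$ are independent and centered, with unit variance. Dalalyan, Hebiri, Meziani and Salmon (2013) obtained a convex program for this problem by expanding $b_t^*/s_t$ and $1/s_t$ on two dictionaries. If $\mathbf X\in\mathbb R^{T\times p}$ and $\mathbf R\in\mathbb R^{T\times q}$ hold the values of these dictionaries, their model consists of the relations
$$b_t^*=\frac{X_{t,:}\phi^*}{R_{t,:}\alpha^*}\tag{2}$$
and
$$s_t=\frac1{R_{t,:}\alpha^*}.\tag{3}$$

Relation (2) is a flexible model for the mean, which contains linear and rational regression. Relation (3) is a strong restriction: it ties the noise level to the denominator of the mean. The tie makes the Gaussian log-likelihood concave, but statistically it is not needed, since least squares over (2) has a parametric rate without it. This paper asks whether efficient estimators can do without it too.

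**Our contributions and related work.** We determine the optimal polynomial-time rate in model (1)–(2), namely
$$\psi=\min\Big\{\frac{\kappa d}{T},\ \sqrt{\frac dT}+\tau\Big\}.\tag{4}$$
Here $d=p+q$, the denominator lies in $[1,\kappa]$, and the variances lie in $[1-\tau,1]$. Theorem 5.1 gives the upper bound and Theorem 5.2 the matching lower bound.

The table shows the consequences for $\kappa=T$ and a bounded mean, up to factors $T^{o(1)}$. The class of means is the same in each row, and exhaustive search attains $d/T$ in each row.

| Noise level | Polynomial-time risk |
|---|---|
| tied to the denominator, as in (3) | at most $d/T$ (a standard argument) |
| constant | $\sqrt{d/T}$ |
| unknown, with $0.99\le s_t^2\le1$ | $T^{-o(1)}$ |

Each observation in the last row is at least as accurate as in the second, yet the problem is much harder. To our knowledge, this is the first such separation between homoscedastic and heteroscedastic Gaussian regression.

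The closest phenomenon occurs in classification. Halfspaces are efficiently learnable under a constant rate of label noise (Blum et al., 1998). When the rate is only bounded above, one can efficiently reach an error equal to the bound (Diakonikolas, Gouleakis and Tzamos, 2019). Doing much better is hard under subexponential lattice assumptions (Diakonikolas, Kane, Manurangsi and Ren, 2022). Under a constant rate, a quadratic loss in sample size is known for statistical query algorithms (Diakonikolas et al., 2023). The terms $\tau$ and $\sqrt{d/T}$ in (4) are regression counterparts of these two effects.

Compton and Schramm (2026) study computational thresholds in heteroscedastic *linear* regression. There least squares already attains $d/T$ under bounded variances, and the difficulty is to exploit unusually precise observations. Zhang, Wainwright and Jordan (2014) show that a condition number must enter the polynomial-time risk of sparse estimators in linear regression. Song, Zadik and Bruna (2021) use the same hardness assumption as we do, for periodic regression functions with adversarial noise. The origins of individual proof techniques are indicated where they are used.

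**Notation.** We write $|\cdot|_2$ for the Euclidean norm, $u^{\otimes2}=uu^\top$, and $\preceq$ for the positive semidefinite order. We set
$$\theta^*=(\phi^*,\alpha^*),\qquad f_t=(X_{t,:},0)^\top,\qquad g_t=(0,R_{t,:})^\top,\qquad r_t=\langle g_t,\theta^*\rangle.$$
The risk of an estimator is $\mathcal R(\hat b)=T^{-1}\mathbf E|\hat b-b^*|_2^2$. The estimator need not be of the form (2). The symbol $\mathbf E_{t-1}$ denotes expectation given $y_1,\dots,y_{t-1}$. Constants $c,C$ are universal unless stated otherwise.

## 2. Background and assumptions

The matrices $\mathbf X$ and $\mathbf R$ are deterministic and known. After deleting redundant columns, we may assume that each has full column rank.

**Assumption (A1).** Relation (2) holds with $p+q\le d\le T$. For some $\kappa,L\ge1$ and all $t$, we have $1\le r_t\le\kappa$ and $|b_t^*|\le L$.

A ratio is unchanged when $\theta^*$ is rescaled, so $\kappa$ is simply the dynamic range of the denominator. No eigenvalue or identifiability condition is imposed. Here are two examples.

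**Rational regression.** With monomial dictionaries, (2) is a multivariate rational function. The value of $\kappa$ is large when some design points are close to a real or complex pole.

**Mixtures of regressions.** Suppose that population $\ell$ has a known covariate density $\mathsf r_\ell$, an unknown proportion $\alpha_\ell$ and an unknown linear regression function. The pooled conditional mean is then a ratio with denominator $\sum_\ell\alpha_\ell\mathsf r_\ell$. The dynamic range of this density over the sample can be a power of $T$.

**Assumption (A2).** For some $\tau\in[0,1]$ and all $t$, we have $1-\tau\le s_t^2\le1$ and $\mathbf E\xi_t^4\le3$.

Let $\mathcal G(T,d,\kappa,\tau,L)$ be the set of instances $(\mathbf X,\mathbf R,\theta^*,s)$ that satisfy (A1)–(A2) with Gaussian noise. The following benchmarks follow from standard arguments.

**Proposition 2.1.** *Assume that the noise is Gaussian and $d\ge2$.*

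*(a) Under (A1) and $\max_ts_t\le1$, an exhaustive-search estimator has risk at most $Cd\log(2T\kappa L)/T$. Every estimator has risk at least $cd/T$ on some instance of $\mathcal G(T,d,1,0,1)$.*

*(b) Under (A1) with $L=1$ and the tie (3), a polynomial-time estimator has risk at most $Cd\log(2T\kappa)/T$.*

Our lower bound rests on the continuous learning with errors problem (CLWE). Let $v$ be uniform on the unit sphere of $\mathbb R^N$. A *planted* sample is a pair $(a,\zeta)$ with
$$a\sim\mathcal N(0,I_N),\qquad \zeta=\sqrt{8\pi N}\,\langle v,a\rangle+\beta\xi\pmod{2\pi},\qquad \xi\sim\mathcal N(0,1).$$
All samples share the same $v$. In a *null* sample, $\zeta$ is uniform and independent of $a$.

**Assumption (A3).** For every constant $c>0$ and $\beta=N^{-c}$, no family of polynomial-size randomized circuits distinguishes planted from null samples with advantage $1/2$ for infinitely many $N$.

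Up to normalization, this is the problem of Bruna, Regev, Song and Tang (2021) with their parameter $\gamma=2\sqrt N$. They give a polynomial-time quantum reduction to it from the worst-case lattice problems GapSVP and SIVP with approximation factor $\tilde O(N/\beta)$. Thus (A3) holds if approximating one of these problems within polynomial factors is hard for polynomial-size quantum circuits in all large dimensions.

For upper bounds we count arithmetic operations. For the lower bound, an estimator may be randomized, may know $(\kappa,\tau,L)$, and reads its inputs to polynomially many bits. As is customary, we suppress this rounding in the notation.

## 3. Definition of the procedure

Clearing the denominator in (2) gives an identity that is linear in the parameter:
$$\langle f_t-cg_t,\theta^*\rangle=r_t\,(b_t^*-c)\qquad\text{for all }c\in\mathbb R.\tag{5}$$
It is tempting to take $c=y_t$ and minimize the sum of squares under some normalization of $\theta$. This has two defects. The noise enters the regressors and creates a bias, and the errors are weighted by the squared denominator.

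We use two recursions. Each computes a forecast $c_t$ from $y_1,\dots,y_{t-1}$, and each starts from
$$A_0=\frac1T\sum_{t=1}^T\big(L^{-2}f_t^{\otimes2}+g_t^{\otimes2}\big).$$
The first avoids the bias by using the forecast in place of $y_t$ in (5).

**Definition 3.1 (instrumental recursion).** Set $h_0=0$. For $t=1,\dots,T$:

1. Let $\theta_t=A_{t-1}^{-1}h_{t-1}$. Let $c_t$ be the smallest zero in $[-L,L]$ of $c\mapsto\langle f_t-cg_t,\theta_t\rangle$. If there is none, take $c_t=L$ when this function is positive on $[-L,L]$, and $c_t=-L$ otherwise.
2. Let $z_t=f_t-c_tg_t$ and $w_t=\min\{1,(2\kappa\,z_t^\top A_{t-1}^{-1}z_t)^{-1}\}$.
3. Update $A_t=A_{t-1}+w_tz_t^{\otimes2}$ and $h_t=h_{t-1}+w_t(y_t-c_t)z_t$.
4. Output $\hat b_t^{\rm I}=c_t$ if $w_t=1$, and $\hat b_t^{\rm I}=y_t$ otherwise.

The second subtracts the bias. It also rescales each observation in the current geometry, which reduces the effect of $\kappa$ to a logarithm.

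**Definition 3.2 (compensated recursion).** Let $\eta=\sqrt{d/T}/200$, and let $\sigma\le1$ be an upper bound on the $s_t$; under (A2) we take $\sigma=1$. For $t=1,\dots,T$, write $\|u\|_t^2=u^\top A_{t-1}^{-1}u$ and proceed as follows.

1. Let $c_t=f_t^\top A_{t-1}^{-1}g_t/\|g_t\|_t^2$ and $z_t=f_t-c_tg_t$.
2. Let $w_t=(\|g_t\|_t^2+\|z_t\|_t^2)^{-1}$ and $\lambda_t=w_t\|g_t\|_t^2$.
3. Update
$$A_t=A_{t-1}+\eta w_t\big[(y_tg_t-f_t)^{\otimes2}-\sigma^2g_t^{\otimes2}\big].\tag{6}$$
4. If $\lambda_t<1/2$, output $\hat b_t^{\rm C}=y_t$. Otherwise output the point of $[y_t-\eta^{-1/2},y_t+\eta^{-1/2}]$ nearest to $c_t$.

Both recursions are well defined. The matrix $A_0$ is positive definite and $g_t\ne0$. In (6) we have $w_tg_t^{\otimes2}\preceq A_{t-1}$, so that $A_t\succeq(1-\eta)A_{t-1}$. Maintaining the inverses by rank-one updates takes $O(Td^2)$ operations in total.

## 4. Comments on the procedure

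**Origins.** The choice of $c_t$ in Definition 3.1 is an instance of defensive forecasting (Vovk, Takemura and Shafer, 2005). We analyze it with the determinant bound of online least squares (Azoury and Warmuth, 2001). Reweighting and bias compensation are classical in rational and geometric fitting (Sanathanan and Koerner, 1963; Levin, 1964; Kanatani, 1993). Our analysis of (6) is a volume argument, in the spirit of rescaling methods for linear programming (Dunagan and Vempala, 2008).

**Sign of the denominator.** The analysis of the compensated recursion uses only $1\le|r_t|\le\kappa$. It therefore allows poles between the design points.

**Gaussian assumption.** The instrumental recursion needs only bounded variances, and the compensated one needs bounded fourth moments. By Theorem 5.2, knowing that the noise is Gaussian does not improve the rate.

**Tuning parameters.** The definitions involve $\kappa$ and $\sigma$. For a bounded mean and Gaussian noise, neither has to be known; see Proposition 5.4.

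## 5. Risk bounds

**Theorem 5.1.** *Under (A1)–(A2), for every design,*
$$\mathcal R(\hat b^{\rm I})\le\frac{10\,\kappa d\log(1+2TL^2)}T,\qquad 
\mathcal R(\hat b^{\rm C})\le C\Big(\sqrt{\frac dT}\,\log(2T\kappa L)+\tau\Big).$$
*Running the recursion with the smaller bound therefore gives risk at most $C\psi\log(2T\kappa L)$.*

The signal level $L$ enters only through a logarithm. Still, compared with Proposition 2.1(a), the bound has three apparent weaknesses: the factor $\kappa$, the square root, and the additive term $\tau$. Our main result shows that all three are necessary.

**Theorem 5.2.** *Assume (A3). For every $\epsilon\in(0,1)$ and every polynomial-time estimator $\hat b$, there is $T_0$ such that*
$$\sup_{\mathcal G(T,d,\kappa,\tau,L)}\mathcal R(\hat b)\ \ge\ T^{-\epsilon}\min\Big\{\frac{\kappa d}T,\ \sqrt{\frac dT}+\tau\Big\}$$
*for all $T\ge T_0$, $T^\epsilon\le d\le T$, $\kappa\ge1$, $\tau\in[0,1]$ and $L\ge1$.*

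The hard instances have Gaussian covariates and blockwise monomial dictionaries, of a degree that depends only on $\epsilon$. On each block, the mean is a narrow oscillating bump of amplitude $\mu$ in a hidden plane. The high-frequency part of the conditional density can be generated from CLWE samples, so an efficient estimator cannot exploit it. The low-frequency part is statistically invisible if its size is below about $\sqrt{d/T}$.

This explains the three terms. The tails of the bump contribute a low-frequency part of size about $\mu/\sqrt\kappa$, which gives $\kappa d/T$. Under constant variance, the second moment contributes a part of size at most $\mu^2$, which gives $\sqrt{d/T}$. A variance perturbation of size $\mu^2$ cancels this second contribution, together with the higher even ones, which gives $\tau$.

In particular, an efficient estimator cannot imitate an efficient oracle that knows the noise level.

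**Corollary 5.3.** *Fix $a\in(0,1)$ and $\tau\in(0,1]$, and consider $\mathcal G(T,d,T,\tau,1)$ with $d=\lceil T^a\rceil$. An oracle given $s_1,\dots,s_T$ attains risk $C\sqrt{d/T}\log(2T)$ in $O(Td^2)$ operations. Under (A3), every polynomial-time estimator without this information has worst-case risk at least $T^{-o(1)}$.*

*Proof.* The oracle adds independent $\mathcal N(0,1-s_t^2)$ noise to $y_t$ and applies Theorem 5.1 with $\tau=0$. The second claim is Theorem 5.2. ∎

The obstacle is the unknown variation of the noise level. An unknown constant level does no harm.

**Proposition 5.4.** *Assume (A1) with $L=1$, Gaussian noise, and $\max_ts_t\le1$. A polynomial-time estimator that uses only $(\mathbf X,\mathbf R,y)$ has risk at most*
$$C\min\Big\{\frac{\kappa d\log(2T)}T,\ \sqrt{\frac dT}\log(2T\kappa)+\max_ts_t^2-\min_ts_t^2\Big\}.$$

## 6. Conclusion and outlook

The tie between the noise level and the denominator cannot be dropped without a computational cost. Under (A3), the optimal polynomial-time rate in its absence is (4), although the minimax rate remains parametric. When the denominator has a large dynamic range, even slight unknown heteroscedasticity rules out every polynomial rate.

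Several questions remain. Our upper bounds depend on the full size of the dictionaries, and a group-sparse version would be useful. We do not know whether the factor $\log\kappa$ can be removed from the second bound of Theorem 5.1. Finally, Theorem 5.2 leaves room for rates such as $1/\log T$ at fixed $\tau$.

## 7. Supplement: proofs

### 7.1 Proof of Theorem 5.1

For either recursion, put $\Delta_t=b_t^*-c_t$, $\varepsilon_t=s_t\xi_t$ and $e_t=y_t-c_t=\Delta_t+\varepsilon_t$. We will use
$$\theta^{*\top}A_0\theta^*\le2\kappa^2,\qquad (f_t-cg_t)^{\otimes2}\preceq2L^2\big(L^{-2}f_t^{\otimes2}+g_t^{\otimes2}\big)\quad\text{for }|c|\le L.\tag{7}$$

**The instrumental recursion.** Let $a_t=w_tz_t^\top A_{t-1}^{-1}z_t$, so that $a_t\le1/(2\kappa)\le1/2$. By (7), $A_T\preceq(1+2TL^2)A_0$. Since $\det A_t=(1+a_t)\det A_{t-1}$,
$$\sum_ta_t\le\frac32\sum_t\log(1+a_t)\le\frac32\Lambda_1,\qquad \Lambda_1=d\log(1+2TL^2).\tag{8}$$

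Set $Q_t=h_t^\top A_t^{-1}h_t$. The Sherman–Morrison formula and $A_t\succeq A_{t-1}$ give
$$Q_t\le Q_{t-1}+\frac{2w_te_t\langle z_t,\theta_t\rangle}{1+a_t}+w_ta_te_t^2.$$
The choice of $c_t$ ensures that $\Delta_t\langle z_t,\theta_t\rangle\le0$, so the middle term has nonpositive conditional mean. Also $\mathbf E_{t-1}e_t^2\le1+\Delta_t^2$. With $S=\mathbf E\sum_tw_t\Delta_t^2$, we get
$$\mathbf EQ_T\le\frac32\Lambda_1+\frac S{2\kappa}.$$

On the other hand, $Q_T\ge2\langle h_T,\theta\rangle-\theta^\top A_T\theta$ for every $\theta$. Take $\theta=\theta^*/\kappa$ and put $\rho_t=r_t/\kappa\in[1/\kappa,1]$. By (5) and (7),
$$\mathbf EQ_T\ge\mathbf E\sum_tw_t(2\rho_t-\rho_t^2)\Delta_t^2-2\ge\frac S\kappa-2.$$
Hence $S\le\kappa(3\Lambda_1+4)$, which bounds the loss on the rounds with $w_t=1$.

If $w_t<1$, then $a_t=1/(2\kappa)$, so by (8) there are at most $3\kappa\Lambda_1$ such rounds. Each is determined by the past and has conditional expected loss $s_t^2\le1$. Thus $T\mathcal R(\hat b^{\rm I})\le\kappa(6\Lambda_1+4)\le10\kappa\Lambda_1$.

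**The compensated recursion.** We treat any $\sigma\in[\max_ts_t,1]$.

*Step 1: the determinant stays small.* Let $M_t=\theta^{*\top}A_t\theta^*>0$. By Cauchy–Schwarz, $r_t^2\le\|g_t\|_t^2M_{t-1}$. Therefore $w_t\le w_tr_t^2\le M_{t-1}$. By (5) and (6),
$$M_t=M_{t-1}+\eta w_tr_t^2(\varepsilon_t^2-\sigma^2).$$
So $M_t$ is a supermartingale, and $\mathbf Ew_t\le M_0\le2\kappa^2$.

The weight $w_t$ is independent of $y_t$, and
$$\mathbf E(y_tg_t-f_t)^{\otimes2}=(b_t^*g_t-f_t)^{\otimes2}+s_t^2g_t^{\otimes2}\preceq3L^2\big(L^{-2}f_t^{\otimes2}+g_t^{\otimes2}\big).$$
Summing (6) and dropping its negative part gives $\mathbf EA_T\preceq(1+3T\kappa^2L^2)A_0$. By Jensen's inequality,
$$\mathbf E\log\frac{\det A_T}{\det A_0}\le\Lambda_2:=d\log(1+3T\kappa^2L^2).\tag{9}$$

*Step 2: errors increase the determinant.* We have $y_tg_t-f_t=e_tg_t-z_t$, and $z_t$ is orthogonal to $g_t$ for $\|\cdot\|_t$. Hence
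$$w_t\|y_tg_t-f_t\|_t^2=\lambda_te_t^2+1-\lambda_t.$$
Apply the matrix determinant lemma first to the negative update in (6), which can only increase the inverse, and then to the positive one. This gives
$$\frac{\det A_t}{\det A_{t-1}}\ge(1-\eta\sigma^2\lambda_t)\big(1+\eta(\lambda_te_t^2+1-\lambda_t)\big).$$
By concavity of the logarithm,
$$\log\frac{\det A_t}{\det A_{t-1}}\ge-\eta\sigma^2\lambda_t-\eta^2+\lambda_t\log(1+\eta e_t^2)+(1-\lambda_t)\frac\eta2.\tag{10}$$

We claim that
$$\mathbf E_{t-1}\log(1+\eta e_t^2)\ge\eta s_t^2+\frac1{50}\min(\eta\Delta_t^2,1)-12\eta^2.\tag{11}$$
If $\eta\Delta_t^2\le1/8$, this follows from $\log(1+x)\ge x-x^2/2$ and $\mathbf E_{t-1}e_t^4\le8(\Delta_t^4+3)$. Otherwise $\Delta_t^2>25$, because $\eta\le1/200$. Chebyshev's inequality then gives $|e_t|\ge|\Delta_t|/2$ with conditional probability at least $21/25$. The left side of (11) is therefore at least $\frac{21}{25}\log\frac{33}{32}>\frac1{40}\ge\eta+\frac1{50}$, which proves the claim.

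Put $U_t=\lambda_t\min(\Delta_t^2,1/\eta)+1-\lambda_t$. Combining (9)–(11),
$$\mathbf E\sum_tU_t\le50\Big(\frac{\Lambda_2}\eta+13\eta T+\sum_t(\sigma^2-s_t^2)\Big).\tag{12}$$

*Step 3: the output.* If $\lambda_t<1/2$, the conditional expected loss is at most $1\le2U_t$. Suppose that $\lambda_t\ge1/2$. When $|\varepsilon_t|\le\eta^{-1/2}$, the interval in Definition 3.2 contains $b_t^*$, so the loss is at most $\min(\Delta_t^2,4/\eta)\le8U_t$. Otherwise the loss is at most $4\varepsilon_t^2\le4\eta\varepsilon_t^4$.

In all cases $\mathbf E_{t-1}(\hat b_t^{\rm C}-b_t^*)^2\le8U_t+12\eta$. Inequality (12) with $\sigma=1$ and the value of $\eta$ complete the proof. ∎

### 7.2 Three lemmas for the lower bound

The first lemma chooses the variances so that the even powers of the mean disappear from the density. The idea is that of the Skorokhod embedding. Let $\varphi$ be the standard normal density, and define the Hermite polynomials by $e^{zy-z^2/2}=\sum_kH_k(y)z^k/k!$.

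**Lemma 7.1.** *For every integer $K\ge1$ there are a finitely supported random variable $\Theta\ge0$ and constants $\gamma_k$, $b_0>0$, $C_K$ with the following property. Let $\xi\sim\mathcal N(0,1)$ be independent of $\Theta$. For $|b|\le b_0$, the variable $b+\sqrt{1-b^2\Theta}\,\xi$ has a density $\varphi\mathcal L_b$ such that*
$$\Big\|\mathcal L_b-1-\sum_{k\le K,\ k\text{ odd}}\gamma_kb^kH_k\Big\|_{L^2(\varphi)}\le C_K|b|^{K+1}.$$
*For $K=1$ one can take $\Theta=0$.*

*Proof.* For any finitely supported $\Theta\ge0$, define $\gamma_k$ by $\mathbf Ee^{z-\Theta z^2/2}=\sum_k\gamma_kz^k$. Choose $b_0>0$ with $b_0^2\max\Theta\le1/2$. For $|b|\le b_0$ we have $\mathcal L_b\in L^2(\varphi)$ and
$$\int e^{zy-z^2/2}\mathcal L_b(y)\varphi(y)\,dy=\sum_k\gamma_kb^kz^k.$$
Hence $\mathcal L_b=\sum_k\gamma_kb^kH_k$. Parseval's identity at $b_0$ gives $\sum_kk!\gamma_k^2b_0^{2k}<\infty$. The terms with $k>K$ therefore have total norm $O(|b|^{K+1})$. This settles the case $K=1$.

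For general $K$, let $\vartheta$ be the exit time of standard Brownian motion from $[-1,1]$. It has all moments, and $\mathbf Ee^{-\vartheta z^2/2}=1/\cosh z$. Gaussian quadrature provides a finitely supported $\Theta\ge0$ with the same first $K$ moments. Then $\gamma_0,\dots,\gamma_K$ are the Taylor coefficients of $e^z/\cosh z=1+\tanh z$, and those of positive even order vanish. ∎

The second lemma gives a rational function whose odd powers have almost no low frequencies. A rotational symmetry of this kind was used to cancel moments by Diakonikolas, Kane, Kontonis and Zarifis (2020). Identify $\mathbb R^2$ with $\mathbb C$, fix an integer $D\ge4$, and set
$$F(z)=\frac{\operatorname{Re}(z^D)}{1+|z|^{2D}}.$$

**Lemma 7.2.** *For every odd $k\ge1$, we have $F(z)^k=\int_{\mathbb R^2}e^{i\langle\omega,z\rangle}m_k(\omega)\,d\omega$ with*
$$|m_k(\omega)|\le C_{k,D}\min\big(|\omega|^{D-3},|\omega|^{-4}\big).$$

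*Proof.* The function $F^k$ is smooth, and it and its derivatives are $O((1+|z|)^{-D})$. Its Fourier transform $m_k$ therefore decays faster than any power, and the inversion formula holds. Since $|z|^{D-3}F^k$ is integrable, $m_k$ has bounded derivatives up to order $D-3$.

Rotation by $\pi/D$ changes the sign of $F^k$ and multiplies $z^j\bar z^l$ by $e^{i\pi(j-l)/D}$. This factor differs from $-1$ when $j+l\le D-3$, so $\int F^kz^j\bar z^l=0$ for these indices. Thus all derivatives of $m_k$ up to order $D-3$ vanish at the origin, and Taylor's formula concludes. ∎

The third lemma turns the single CLWE frequency into any sufficiently high planar frequency.

**Lemma 7.3.** *Given $\omega\in\mathbb R^2$ with $|\omega|\ge6N$ and access to CLWE samples, one can produce in expected time $\mathrm{poly}(N,|\omega|)$ a pair $(x,\zeta)$, where $x\in\mathbb R^{N\times2}$ is standard Gaussian and independent of $v$. In the null case, $\zeta$ is uniform and independent of $x$. In the planted case,*
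$$\big|\mathbf E[e^{i\zeta}\mid x,v]-e^{i\langle\omega,x^\top v\rangle}\big|\le\beta^2|\omega|^2.$$

*Proof.* Let $\ell=\lceil|\omega|^2/(8\pi N)\rceil\le|\omega|^2$ and $\varrho^2=8\pi N\ell/|\omega|^2\in[1,1+1/N]$. From $\ell$ fresh samples form $a=\ell^{-1/2}\sum_ja_j$ and $\zeta=\sum_j\zeta_j$. Accept with probability $\exp(-(\varrho^2-1)|a|_2^2/2)$, and otherwise repeat. The overall acceptance probability is $\varrho^{-N}\ge e^{-1/2}$.

After acceptance, $a'=\varrho a$ is standard Gaussian. In the planted case,
$$\zeta=|\omega|\langle v,a'\rangle+\beta\sqrt\ell\,\xi\pmod{2\pi},$$
with $\xi$ an independent standard normal variable. In the null case $\zeta$ remains uniform and independent.

Let $(e,e_\perp)$ be an orthonormal basis of $\mathbb R^2$ with $e=\omega/|\omega|$. Draw an independent $a''\sim\mathcal N(0,I_N)$ and put $x=a'e^\top+a''e_\perp^\top$. Then $x$ is standard Gaussian and $\langle\omega,x^\top v\rangle=|\omega|\langle v,a'\rangle$. The noise multiplies $\mathbf E[e^{i\zeta}\mid x,v]$ by $e^{-\beta^2\ell/2}$, which gives the bound. ∎

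### 7.3 Proof of Theorem 5.2

In this proof constants may depend on $\epsilon$. Suppose that for infinitely many $T$ there are admissible parameters for which $\hat b$ has worst-case risk below $T^{-\epsilon}\psi$. We construct a CLWE distinguisher, with these parameters built into the circuit. All limits are taken along this sequence.

**Step 1: parameters.** In the construction we may replace $\kappa$ by $\min(\kappa,T)$, which does not change $\psi$ since $d\ge2$. Proposition 2.1(a) gives $T^{-\epsilon}\psi\ge cd/T$. Hence, for large $T$,
$$\psi\ge T^{\epsilon/2}d/T\qquad\text{and}\qquad T^{\epsilon/2}\le\kappa\le T.\tag{13}$$
Define
$$D=\lceil40/\epsilon\rceil,\qquad N=\lfloor T^{\epsilon/(40D)}\rfloor,\qquad \delta=(2/\kappa)^{1/(2D)}\log T,\qquad \mu^2=T^{-\epsilon/4}\psi.$$
Then $\delta\to0$, $\delta^2\ge T^{-\epsilon/40}$ and $\mu^2\le2T^{-\epsilon/4}$. Since $T$ is polynomial in $N$, we can fix the exponent in (A3) so that $\beta\le T^{-3}$.

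Let $d_0=2(2N+1)^{2D}$, which is at most $T^{3\epsilon/40}\le d$ for large $T$. We use $B=\lfloor d/d_0\rfloor$ blocks of $n=\lfloor T/B\rfloor$ observations each. Thus
$$T/d\le n\le2d_0T/d,\qquad T/B\le2n.\tag{14}$$

If $\tau\le\sqrt{d/T}$, take $K=1$ and $\Theta=0$. Otherwise take $K=\lceil8/\epsilon\rceil$ and $\Theta$ from Lemma 7.1. In both cases,
$$\mu^2\max\Theta\le\tau\ \text{ for large }T,\qquad n\mu^{2K+2}\to0.\tag{15}$$
Indeed, in the first case $\psi^2\le4d/T$, so $n\mu^4\le8d_0T^{-\epsilon/2}$. In the second case $\psi\le2\tau$ and $\mu^{2K}\le2^KT^{-2}$.

Finally, $\psi\le\kappa d/T$ and (14) give
$$n\mu^2(N\delta)^{2D-2}\le2d_0\kappa T^{-\epsilon/4}\cdot N^{2D}\cdot\frac{2(\log T)^{2D}}{\kappa\delta^2}\le4T^{-\epsilon/10}(\log T)^{2D}\to0.\tag{16}$$

**Step 2: an ideal random instance.** Independently for each block, draw a uniform unit vector $v\in\mathbb R^N$. For each $t$ in the block, draw independently a standard Gaussian matrix $x_t\in\mathbb R^{N\times2}$, a copy $\Theta_t$ of $\Theta$, and standard normal variables $\bar\xi_t,\xi_t'$. Set
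$$\bar b_t=\mu F(x_t^\top v/\delta),\qquad \bar y_t=\bar b_t+\sqrt{1-\bar b_t^2\Theta_t}\;\bar\xi_t,$$
$$y_t=(\bar y_t+\xi_t')/\sqrt2,\qquad y_t'=(\bar y_t-\xi_t')/\sqrt2.\tag{17}$$
The estimator will receive the $y_t$, and the $y_t'$ are kept for validation.

The columns of both $\mathbf X$ and $\mathbf R$ are the products of a block indicator with a monomial of degree at most $2D$ in $x_t$. The $T-nB$ leftover rows use the indicator of the first block, with $x_t=0$ and $y_t\sim\mathcal N(0,1)$; they play no further role. We have $p+q\le Bd_0\le d$.

Given all the $v$, $x_t$ and $\Theta_t$, the $y_t$ are independent Gaussian variables with
$$b_t^*=\bar b_t/\sqrt2,\qquad s_t^2=1-\Theta_t(b_t^*)^2.$$
We have $|b_t^*|\le\mu\le1$, and $s_t^2\in[1-\tau,1]$ by (15). The mean has the form (2) with $r_t=1+|x_t^\top v/\delta|^{2D}$.

The event $\mathcal E$ that $|x_t^\top v|\le\log T$ for all $t$ has probability tending to one. On $\mathcal E$ we have $1\le r_t\le1+\kappa/2\le\kappa$, so the instance belongs to $\mathcal G(T,d,\kappa,\tau,L)$.

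**Step 3: simulating one block from CLWE samples.** Let $\nu$ be the probability density on $\mathbb R^2$ proportional to $(1+|\omega|)^{-4}$. Let $\Omega=\{6N\delta\le|\omega|\le T\}$ and $\tilde H_k(y)=H_k(y)\mathbf 1\{|y|\le\log T\}$. Sums over $k$ below run over odd $k\le K$.

To generate one pair $(x,\bar y)$, draw $\omega\sim\nu$. If $\omega\notin\Omega$, output independent standard Gaussian $x$ and $\bar y$. Otherwise obtain $(x,\zeta)$ from Lemma 7.3 at frequency $\omega/\delta$, and draw $\bar y$ from the density
$$\varphi(y)\Big[1+\sum_k\gamma_k\mu^k\,\frac{\operatorname{Re}\big(m_k(\omega)e^{i\zeta}\big)}{\nu(\omega)}\,\tilde H_k(y)\Big].\tag{18}$$
By Lemma 7.2, $|m_k|\le C\nu$. Since $\mu(\log T)^K\to0$, the bracket lies in $[1/2,3/2]$ for large $T$. Each $\tilde H_k$ is odd, so (18) is a probability density, and it can be sampled by rejection.

The matrix $x$ is standard Gaussian and independent of $(\omega,v)$. In the null case, averaging (18) over $\zeta$ shows that $\bar y$ is standard normal and independent of $x$.

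In the planted case, the density of $\bar y$ given $(x,v)$ is $\varphi\tilde{\mathcal L}$, where
$$\tilde{\mathcal L}=1+\sum_k\gamma_k\mu^k\tilde F_k\tilde H_k\ge\frac12,\qquad \tilde F_k=\operatorname{Re}\int_\Omega m_k(\omega)\,\mathbf E[e^{i\zeta}\mid x,v,\omega]\,d\omega.$$
On $\Omega$ we have $\beta^2|\omega/\delta|^2\le T^{-2}$. Lemmas 7.2 and 7.3 therefore give, uniformly in $(x,v)$,
$$\big|\tilde F_k-F(x^\top v/\delta)^k\big|\le\int_{\Omega^c}|m_k|+CT^{-2}\le C(N\delta)^{D-1}+CT^{-2}.$$
Also $\|H_k-\tilde H_k\|_{L^2(\varphi)}\le CT^{-2}$. The ideal conditional density is $\varphi\mathcal L_{\bar b}$ with $\bar b=\mu F(x^\top v/\delta)$. By Lemma 7.1, its $\chi^2$ divergence from the simulated one satisfies
$$\int\frac{(\mathcal L_{\bar b}-\tilde{\mathcal L})^2}{\tilde{\mathcal L}}\,\varphi\le C\big(\mu^2(N\delta)^{2D-2}+\mu^{2K+2}+T^{-4}\big)=o(1/n),$$
where the last step uses (15) and (16). The Kullback–Leibler divergence is at most the $\chi^2$ divergence and is additive over independent pairs. By Pinsker's inequality, $n$ simulated pairs are within $o(1)$ in total variation of an ideal block.

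The simulation takes polynomial time. The frequencies used are at most $T^2$, and stopping each rejection loop after $T$ trials has an exponentially small effect. It suffices to compute the two-dimensional integrals $m_k(\omega)$ by quadrature to accuracy $T^{-7}$. This preserves the bound $|m_k|\le C\nu$ on $\Omega$ and changes $\tilde F_k$ by $O(T^{-5})$.

**Step 4: the distinguisher.** Choose a block $J$ uniformly at random. Generate its pairs $(x_t,\bar y_t)$ by Step 3, and generate all other blocks from the ideal law with freshly drawn directions. Apply (17) and run the estimator on $(\mathbf X,\mathbf R,y)$. Denoting restriction to the block by a subscript $J$, compute
$$Z=\langle\hat b_J,y_J'\rangle/|\hat b_J|_2,$$
with $Z=0$ if $\hat b_J=0$. Declare "planted" if $Z>2$.

In the null case, $y_J'$ is standard Gaussian and independent of the estimator's input. Hence $\mathbf P(Z>2)\le0.03+o(1)$.

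In the planted case, Step 3 allows us to analyze the ideal experiment instead. Since $\delta\le1$, a change of variables gives $\mathbf EF(x_t^\top v/\delta)^2\ge c\delta^2$. By (13) and (14),
$$V:=\mathbf E|b_J^*|_2^2\ge cn\mu^2\delta^2\ge cn\psi T^{-11\epsilon/40}\ge cT^{9\epsilon/40}\to\infty.$$
The summands $(b_t^*)^2$ are independent and bounded by one. Chebyshev's inequality gives $|b_J^*|_2^2/V\to1$ in probability.

In the ideal experiment, $J$ is independent of the instance and of the estimator's output. The assumed risk bound and (14) give
$$\mathbf E\big[|\hat b_J-b_J^*|_2^2\,\mathbf 1_{\mathcal E}\big]\le T^{1-\epsilon}\psi/B\le2n\psi T^{-\epsilon}=o(V).$$
Consequently,
$$\frac{\langle\hat b_J,b_J^*\rangle}{|\hat b_J|_2}\ge|b_J^*|_2-2|\hat b_J-b_J^*|_2=(1-o_{\mathbf P}(1))\sqrt V.$$

Given the instance, $(y_t,y_t')$ is a Gaussian pair with covariance $-\Theta_t(b_t^*)^2$. We can therefore write
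$$y_t'=b_t^*+\iota_t(y_t-b_t^*)+\xi_t'',\qquad |\iota_t|\le C(b_t^*)^2\le C\mu|b_t^*|.$$
Given the instance and $y$, the $\xi_t''$ are independent centered Gaussian variables of variance at most one. They contribute $O_{\mathbf P}(1)$ to $Z$. The vector with entries $\iota_t(y_t-b_t^*)$ over the block has expected squared norm at most $C\mu^2V=o(V)$.

Thus $Z\ge(1-o_{\mathbf P}(1))\sqrt V$, and $\mathbf P(Z>2)\to1$. The distinguisher has size polynomial in $N$ and advantage above $1/2$ for infinitely many $N$. This contradicts (A3). ∎

### 7.4 Proof of Proposition 2.1

(a) The parameters satisfying (A1) lie in the ellipsoid $\theta^\top A_0\theta\le2\kappa^2$. If two of them are at distance $u$ in the norm defined by $A_0$, their ratios differ by at most $2L\sqrt Tu$ in each coordinate. The class of means therefore has a $1/T$-net in the supremum norm of log-cardinality at most $Cd\log(2T\kappa L)$. The usual bound for least squares over a finite set under sub-Gaussian noise gives the upper bound.

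For the lower bound, take a constant denominator and let $\mathbf X$ consist of the indicators of $d-1$ nonempty cells that partition the sample. On a cell of size $m$, let the mean be $\pm m^{-1/2}$ with an independent uniform sign. Each cell contributes the same positive constant to the Bayes value of $\mathbf E|\hat b-b^*|_2^2$.

(b) We use the Bayes mixture argument (see Yang and Barron, 1999). Put the uniform prior on the polytope
$$P=\{\theta:\ 1\le\langle g_t,\theta\rangle\le\kappa,\ |\langle f_t,\theta\rangle|\le\langle g_t,\theta\rangle\ \text{for all }t\}.$$
For $u=1/(2T\kappa)$, the set $(1-u)\theta^*+uP$ has prior mass at least $u^d$. On this set the denominator $r_t'$ and the mean $b_t'$ satisfy $|r_t'/r_t-1|\le u\kappa$ and $r_t'|b_t'-b_t^*|\le2u\kappa$. Each observation therefore has Kullback–Leibler divergence $O(T^{-2})$ there. By the chain rule, the expected divergences from the true laws to the successive predictive laws sum to at most $d\log(2T\kappa)+C$.

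Let $\hat b_t\in[-1,1]$ be a point at which the predictive distribution function is within $1/T$ of $1/2$. Since $s_t\le1$, the true distribution function at $\hat b_t$ differs from $1/2$ by at least $c|\hat b_t-b_t^*|$. Pinsker's inequality then gives the risk bound. Under (3) the posterior is log-concave, so such a point can be found in polynomial time by sampling (Lovász and Vempala, 2007), with failure probability at most $1/T$. ∎

### 7.5 Proof of Proposition 5.4

Run the instrumental recursion for each value $1,\dots,T$ of its parameter $\kappa$, and the compensated recursion for each $\sigma^2\in\{1/T,\dots,1\}$. Clip their forecasts to $[-1,1]$, obtaining $c_{t,j}$ for $j\le2T$.

The squared error of a clipped forecast is at most $\min(\Delta_t^2,4)$. This is at most $w_t\Delta_t^2+4\cdot\mathbf 1\{w_t<1\}$ in the first recursion and at most $4U_t$ in the second. By Section 7.1, one of the runs satisfies the claimed bound. (If $\kappa>T$, the first term of the minimum is a trivial bound.)

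We aggregate by exponential weights. Let $\hat b_t=\sum_j\pi_{t,j}c_{t,j}$, where $\pi_{t,j}\propto\exp\big(-\frac1{40}\sum_{t'<t}(y_{t'}-c_{t',j})^2\big)$. Put $u_j=c_{t,j}-\hat b_t$ and $\Delta=b_t^*-\hat b_t$, both in $[-2,2]$. The Gaussian moment generating function and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give
$$\mathbf E_{t-1}\exp\frac{(y_t-\hat b_t)^2-(y_t-c_{t,j})^2}{40}\le\exp\Big(\frac{\Delta u_j}{20}-\frac{19u_j^2}{800}\Big)\le1+\frac{\Delta u_j}{20}.$$
Since $\sum_j\pi_{t,j}u_j=0$, the process
$$\sum_j\exp\Big(\frac1{40}\sum_{t'\le t}\big[(y_{t'}-\hat b_{t'})^2-(y_{t'}-c_{t',j})^2\big]\Big)$$
is a supermartingale that starts at $2T$. By Jensen's inequality, for every $j$,
$$\mathbf E|\hat b-b^*|_2^2\le\mathbf E\sum_t(c_{t,j}-b_t^*)^2+40\log(2T),$$
and the claim follows. ∎
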